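\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ve}{v_\varepsilon}
\newcommand{\risk}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Geo}{\operatorname{Geo}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\title{Instance-Optimal Estimation of Arbitrary Statistics\\in the Add-Remove Model of Differential Privacy}
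\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which statistics can be released under pure differential privacy in the add-remove model with the optimal leading constant on each instance.
Takakura recently showed that the mean, variance, and covariance can.
We show that every bounded real statistic can, in two senses and up to a superpolynomially small additive term.
First, one mechanism has, on every dataset, at most $1+o(1)$ times the minimax error of a transport neighborhood of sublinear radius.
Takakura's upper bounds are special cases.
Second, for samples of Poisson size from any positive H\"older density, one mechanism has at most $1+o(1)$ times the error of the best private mechanism that knows the density and the expected size.
Neither result assumes that the statistic is continuous.
For neighborhoods defined by insertions and deletions alone, a radius much larger than the domain size suffices.
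For large $\varepsilon$, we prove that a small multiple of the domain size does not.
\end{abstract}

\section{Introduction}
Publishing a numerical summary of a dataset is one of the most common uses of differential privacy (DP)~\citep{dmns}.
In the \textit{add-remove model}, the output must be nearly unaffected by inserting or deleting a record, so even the size of the dataset is protected.
Worst-case optimal mechanisms in this model were given by \citet{ksw} for the mean, and by \citet{tlh} for the variance and covariance at high privacy.

\citet{source} moved from the worst case to individual datasets.
For these three statistics, he determined the minimax error over a small neighborhood of a dataset, including its leading constant.
He then attained that error with a mechanism that is not told the neighborhood.
The mechanism linearizes the statistic around a preliminary estimate and adds staircase noise to the linear part.

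Many statistics cannot be linearized at the scale of a single record.
Examples are the median and the maximum.
For such statistics there is no evident candidate for the optimal noise, and the general instance-optimality results that we know of lose constant or logarithmic factors~\citep{ad,durfee}.
This leads to the following question:
\textit{Is instance optimality with the exact constant a special property of moments, or can it be achieved for every statistic?}

In this work, we show that it can be achieved for every bounded statistic, without knowing what the optimal mechanisms look like.
We use two tools.
\textit{Budget recovery} frees a small part of the privacy budget of an arbitrary mechanism while almost preserving its error on every dataset.
\textit{Zero-regret selection} spends that small budget to choose among mechanisms tuned to different distributions.
It loses nothing, even when the data cannot tell these distributions apart.

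We make the following contributions.
\begin{itemize}
\item For every bounded statistic, we construct a mechanism whose error on each dataset is at most $1+o(1)$ times a local minimax risk, plus a negligible term (Theorem~\ref{thm:dataset}).
The upper bounds of \citet{source} follow (Corollary~\ref{cor:smooth}).
\item For sampled data, we remove the neighborhood from the benchmark.
For every bounded statistic, one mechanism matches the best private mechanism tailored to the true distribution (Theorem~\ref{thm:oracle}).
For moments, we show that even the tailored mechanism cannot beat Takakura's constant (Theorem~\ref{thm:lower}).
\item Theorem~\ref{thm:dataset} uses Takakura's insertion-deletion neighborhoods on finite domains, and also allows small displacements of records on continuous ones.
We prove that some such change is necessary (Theorem~\ref{thm:gap}).
\end{itemize}
Our results concern accuracy only.
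We do not claim that the mechanisms are computationally efficient.

\subsection{Related Work}
\paragraph{Instance optimality.}
The closest work is \citet{source}.
We take from it the two-phase design and the idea of letting a noisy count choose the preliminary budget.
\citet{ad} analyze the inverse sensitivity mechanism for general statistics, up to constant or logarithmic factors in the privacy parameter, and \citet{durfee} refines this mechanism.
Other neighborhood benchmarks appear in \citet{hly}, \citet{dy}, and \citet{dkss}.
\citet{msu} study instance optimality for population parameters, whereas our target is the statistic of the dataset itself.

\paragraph{Universal optimality.}
For a count query, one mechanism is optimal for every prior on the count after post-processing~\citep{grs}.
\citet{bn} show that this essentially fails for other queries, and ask for approximate notions.
Theorem~\ref{thm:oracle} is an asymptotic positive result of this kind, for squared loss and for priors given by sampling.

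\paragraph{Tools.}
Budget recovery uses heavy-tailed noise with a slowly varying scale, as in smooth sensitivity~\citep{nrs,bs}.
The privacy of posterior sampling is due to \citet{dnmr} and \citet{wfs}.
A posterior sample has the same joint law with the data as the true parameter.
This identity, and its combination with minimax duality, are familiar from bandit problems~\citep{rvr,bdkp}.

\section{Problem Settings}\label{sec:settings}
Records lie in a compact metric space $(\cX,\rho)$ with a Borel probability measure $\nu$.
We assume that every open ball of radius $r\le1$ has measure at least $c_0r^d$, for some $c_0>0$ and $d\ge1$.
The main examples are $[-R,R]^d$ and a finite set with all distances equal to $2$, each with the uniform measure.

Let $\cD$ be the set of finite multisets over $\cX$, which we identify with counting measures.
Write $\dist(D,E)$ for the number of insertions and deletions needed to turn $D$ into $E$.
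A \textit{statistic} is any Borel function $f:\cD\to[0,1]$.
Other bounded ranges are handled by rescaling.

\begin{definition}[Differential privacy]
A mechanism $A$, that is, a Markov kernel on $\cD$, is $\eps$-DP if $\Pr[A(D)\in B]\le e^\eps\Pr[A(E)\in B]$ for all measurable $B$ whenever $\dist(D,E)=1$.
\end{definition}

We fix $\eps>0$ and write $L(A,D)=\E(A(D)-f(D))^2$.
Projection onto $[0,1]$ never increases this error, so we let $\cA_\eps$ be the class of $\eps$-DP mechanisms with outputs in $[0,1]$.
Implicit constants may depend on $\eps$, $c_0$, and $d$.

\begin{definition}[Local minimax risk]
For $G\subseteq\cD$, let $\risk(G)=\inf_{A\in\cA_\eps}\sup_{E\in G}L(A,E)$.
We use the neighborhoods
\[
B_k(D)=\{E:\dist(D,E)\le k\},\qquad W_k(D)=\{E:\|E-D\|\le k\},
\]
where $\|\mu\|$ is the supremum of $\int g\,d\mu$ over $1$-Lipschitz functions $g:\cX\to[-1,1]$.
\end{definition}
The transport neighborhood $W_k(D)$ contains $B_k(D)$, and the two coincide in the finite example.
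The normalized risk in \citet{source} is $|D|^2\risk(B_k(D))$.

A local minimax risk charges the competitor for the hardest dataset in the neighborhood.
Our second benchmark involves no worst case.
For a positive function $\lambda$ on $\cX$, let $\Poi(\lambda)$ be the Poisson process with intensity $\lambda\,d\nu$, and let $\E_\lambda$ denote expectation under it.
If $p$ is a probability density, then $\Poi(np)$ consists of a $\operatorname{Poisson}(n)$ number of independent records drawn from $p$.

\begin{definition}[Oracle risk]
Let $\bar L(A,\lambda)=\E_\lambda L(A,D)$ and $\OPT(\lambda)=\inf_{A\in\cA_\eps}\bar L(A,\lambda)$.
\end{definition}
The competitor in $\OPT(np)$ knows both $n$ and $p$.
The target is still $f(D)$, so there is no sampling error to hide the cost of privacy.

\section{Preliminaries}
\subsection{Geometric and Staircase Noise}
Let $\Geo(b)$ be the law on $\mathbb Z$ with masses proportional to $e^{-b|z|}$.
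Adding it independently to each count of a histogram is $b$-DP.
A variable $\zeta\sim\Geo(b)$ satisfies $\Pr[|\zeta|\ge t]\le2e^{-bt}$ and $\E e^{b|\zeta|/2}\le2$.

Put $q=e^{-\eps}$ and $\ve=\bigl(2^{-2/3}q^{2/3}(1+q)^{2/3}+q\bigr)/(1-q)^2$.
\citet{gv} prove that the minimum of $\E Z^2$ over real random variables satisfying
\begin{equation}\label{eq:noise}
\Pr[Z\in B]\le e^\eps\Pr[Z\in B+t]\qquad\text{for all Borel $B$ and }|t|\le\Delta
\end{equation}
equals $\Delta^2\ve$.
It is attained by staircase noise.

\subsection{Smooth Statistics}
For a nonzero finite measure $\mu$, write $|\mu|$ for its mass and $P_\mu=\mu/|\mu|$.
We call $f$ \textit{smooth} if it has an influence function $\psi_Q(x)$ with three properties.
It is jointly continuous in $x$ and in the probability measure $Q$, under weak convergence.
It satisfies $\int\psi_Q\,dQ=0$.
Finally, for nonempty datasets $E_0,E_1$ and $E_t=(1-t)E_0+tE_1$,
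\begin{equation}\label{eq:smooth}
f(E_1)-f(E_0)=\int_0^1\frac1{|E_t|}\int\psi_{P_{E_t}}\,d(E_1-E_0)\,dt.
\end{equation}
We then put $\Delta(Q)=\max_x|\psi_Q(x)|$.
By compactness, $\Delta$ is uniformly continuous for $\|\cdot\|$.

By the chain rule, the mean, variance, and covariance are smooth.
Before rescaling, their influence functions are $x-\mu$, $(x-\mu)^2-v$, and $(x-\mu_x)(y-\mu_y)-c$.
For these three statistics, \citet{source} proves that $n^2\risk(B_{k_n}(D_n))$ tends to $\ve\lim_n\Delta(P_{D_n})^2$, and that one mechanism attains this limit.
Here $|D_n|=n$, the relevant moments converge (to an interior point for the mean), $k_n\to\infty$, and $k_n=o(n)$.

\subsection{Poisson Datasets}
We use four standard facts; see \citet{lp}.
Here $P$ is the distribution with density $p$.
\begin{itemize}
\item[(P1)] $\Poi(\lambda)$ has density $z_\lambda(D)=e^{1-\int\lambda\,d\nu}\prod_{x\in D}\lambda(x)$ with respect to $\Poi(1)$.
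\item[(P2)] The total variation distance between $\Poi(\lambda)$ and $\Poi(\lambda')$ is at most $\int|\lambda-\lambda'|\,d\nu$.
\item[(P3)] If $D\sim\Poi(np)$ and $X\sim P(\cdot\mid U)$ are independent, then the law of $D+X$ has density $D(U)/(nP(U))$ with respect to that of $D$ (Mecke equation).
\item[(P4)] If $D\sim\Poi(np)$ and $X\sim P$ are independent, then $\Var f(D)\le n\E(f(D+X)-f(D))^2$ (Poincar\'e inequality).
\end{itemize}

\section{Lower Bounds}
A local minimax lower bound finds one hard dataset in a neighborhood.
It leaves open whether a mechanism could do better on typical data.
Our first result rules this out for distributions with full support.

\begin{theorem}[Lower bound on oracle risk]\label{thm:lower}
Let $\cX$ be connected, let $f$ be smooth, and let $P$ have a positive density $p$. Then
\[
\liminf_{n\to\infty}n^2\OPT(np)\ge\Delta(P)^2\ve.
\]
\end{theorem}
\begin{proof}[Proof outline]
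Inserting a random record near $x$ hardly changes the law of the dataset, but shifts $nf$ by about $\psi_P(x)$.
Every limit of the normalized error therefore satisfies Eq.~\eqref{eq:noise}.
Appendix~\ref{app:lower} has the full proof.
\end{proof}

The second result shows that, for general statistics, the balls $B_k(D)$ can give an unattainable benchmark even when $k$ is linear in $|D|$.

\begin{theorem}[Limits of insertion-deletion neighborhoods]\label{thm:gap}
There are absolute constants $c\in(0,1/2)$ and $\eps_0>0$ such that, for each $\eps\ge\eps_0$, some $r>0$ has the following property.
For all large $n$ and every domain with at least $3n$ points, there is a statistic with
\[
\risk(B_{cn}(D))\le r\qquad\text{for all }D\in\cD,
\]
while every $A\in\cA_\eps$ has $L(A,D)>1.1r$ for some $D$ with $n-1\le|D|\le n+1$.
\end{theorem}
\begin{proof}[Proof outline]
We embed a graph in $\cD$ so that the two ends of each edge prefer different outputs.
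Inside a ball the graph is a forest, and each child can give way to its parent at little cost.
The whole graph has large average degree, so a constant fraction of the conflicts must be paid for.
Appendix~\ref{app:gap} has the full proof.
\end{proof}

The statistic in the proof vanishes except on sizes $n\pm1$.
On $[-R,R]$ we may therefore add these statistics over large $n$ of the form $4^i$.
For the resulting single statistic, no mechanism satisfies $L(M,D)\le(1+o(1))\risk(B_{c|D|/2}(D))+o(1)$ as $|D|\to\infty$.

\section{Estimation on Individual Datasets via Budget Recovery}
Our plan is to locate the dataset roughly and then run a mechanism that is optimal near that location.
The obstacle is that this mechanism already uses the whole budget.
For moments one can lower the budget of the staircase noise.
In general, we must lower the budget of a mechanism whose form is unknown.

\subsection{Recovering Part of the Budget}
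\begin{lemma}[Budget recovery]\label{lem:recover}
There is $K\ge1$, depending only on $\eps$, with the following property.
Let $\ell\ge1$ and $0<\beta\le1/(K\ell^6)$.
For every $A\in\cA_\eps$ there is $A'\in\cA_{\eps-\beta}$ such that
\[
L(A',D)\le(1+K\beta\ell^6)L(A,D)+e^{-2\ell}\qquad\text{for all }D\in\cD.
\]
\end{lemma}
\begin{proof}[Proof outline]
Let $u_D$ be a slightly smoothed density of $A(D)$.
From its mean and variance we build a heavy-tailed density $\pi_D$, which is strictly more private and moderately less accurate.
The geometric mixture $u_D^{1-s}\pi_D^s$ gains privacy at every output, but normalizing it could cancel the gain.
We instead place the missing mass on $\pi_D$, which has privacy to spare.
Appendix~\ref{app:recover} has the full proof.
\end{proof}

\subsection{Two-Phase Procedure}
For $j\ge1$, put $h_j=2^{-j/(2d)}$.
Let $\cC_j$ be the Voronoi partition of a maximal $h_j$-separated subset of $\cX$, with ties broken in a fixed order.
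Each cell $C$ has diameter at most $2h_j$ and contains an open ball of radius $h_j/2$.
Hence $\nu(C)=\Omega(2^{-j/2})$ and $|\cC_j|=O(2^{j/2})$.

Algorithm~\ref{alg} selects a level $J$ with $2^J\approx|D|$ and releases a histogram at that level.
The rule for $J$ is a variant, with independent noises, of the rule in \citet{source}.
The constant $j_0$ is always taken large enough, depending only on $\eps$, $c_0$, and $d$.

\begin{algorithm}[htbp]
\caption{Two-Phase Estimation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$; a mechanism $M_t$ for each preliminary output $t$.
\STATE \textbf{Phase 1: Localization.}
\STATE Draw independent $\xi_j\sim\Geo(2^{-j/4})$ for $j\ge j_0$.
\STATE Set $J=\max(\{0\}\cup\{j\ge j_0:|D|+\xi_j\ge2^j\})$. If $J=0$, return $0$.
\STATE For $C\in\cC_J$, set $Y_C=D(C)+\zeta_C$ with independent $\zeta_C\sim\Geo(2^{-J/4})$.
\STATE \textbf{Phase 2: Estimation.}
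\STATE Set $T=(J,Y)$ and return $M_T(D)$, using fresh randomness.
\end{algorithmic}
\end{algorithm}

By the Borel--Cantelli lemma, $J$ is finite almost surely.
Write $g_t(D)=\Pr[T=t\mid D]$.

\begin{proposition}[Privacy]\label{prop:privacy}
If each $M_{(j,y)}$ is $(\eps-8\cdot2^{-j/4})$-DP, then Algorithm~\ref{alg} is $\eps$-DP.
\end{proposition}
\begin{proof}
For $j\ge j_0$, we have
\[
\Pr[J=j\mid D]=\Pr[|D|+\xi_j\ge2^j]\prod_{i>j}\Pr[|D|+\xi_i<2^i].
\]
Inserting a record changes the logarithm of the factor with index $i$ by at most $2^{-i/4}$.
Including the histogram, $\log g_{(j,y)}$ changes by at most $2^{-j/4}+\sum_{i\ge j}2^{-i/4}\le8\cdot2^{-j/4}$.
Thus each term $g_t(D)\Pr[M_t(D)\in B]$ changes by a factor of at most $e^\eps$.
Similarly, $\log\Pr[J=0\mid D]$ changes by at most $8\cdot2^{-j_0/4}\le\eps$.
Summing over the countably many outcomes proves the claim.
\end{proof}

\begin{lemma}[Accuracy of localization]\label{lem:local}
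Let $i>j_0$ and $\frac34 2^i\le|D|\le3\cdot2^i$.
With probability $1-O(e^{-i^2})$, we have $|J-i|\le1$ and $\max_C|\zeta_C|\le2^{J/3}$.
\end{lemma}
\begin{proof}
The first event can fail only if $\xi_{i-1}<-2^{i-2}$, or $\xi_j\ge2^{j-2}$ for some $j\ge i+2$.
This has probability $O(\exp(-2^{i/2}))$.
Given $J=j$, the second event fails with probability at most $2|\cC_j|\exp(-2^{j/12})$.
\end{proof}

\subsection{Error Analysis}
For $t=(j,y)$, the datasets consistent with the preliminary output form the set
\[
G_t=\bigl\{E:|E|\le2^{j+2},\ |E(C)-y_C|\le2^{j/3}\text{ for all }C\in\cC_j\bigr\}.
\]
We obtain $M_t$ by applying budget recovery to a nearly minimax mechanism for $G_t$.

\begin{theorem}[Optimality on individual datasets]\label{thm:dataset}
Let $f$ be any statistic.
\begin{enumerate}
\item[(i)] There is $M\in\cA_\eps$ such that, for all large $n$ and every dataset $D$ of size $n$,
\[
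L(M,D)\le\bigl(1+O(n^{-1/5})\bigr)\risk(W_k(D))+n^{-\log n},\qquad k=n^{1-1/(7d)}.
\]
\item[(ii)] Suppose $|\cX|=m<\infty$. For every $\ell\ge1$ and $k\ge8Km\ell^7$, there is $M\in\cA_\eps$ such that
\[
L(M,D)\le\Bigl(1+\frac{8Km\ell^7}{k}\Bigr)\risk(B_k(D))+4e^{-\ell}\qquad\text{for all }D\in\cD.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Smooth statistics]\label{cor:smooth}
If $f$ is smooth, the mechanism in part~(i) satisfies
\[
n^2L(M,D)\le\Delta(P_D)^2\ve+o(1)
\]
uniformly over datasets of size $n$.
Under the assumptions of Theorem~\ref{thm:lower}, it follows that $n^2\OPT(np)\to\Delta(P)^2\ve$.
\end{corollary}
Both results are proved in Appendix~\ref{app:dataset}.

\paragraph{Comparison with moment estimation.}
If $|D_n|=n$ and $k_n=o(n)$, then $|E|/n\to1$ and $\Delta(P_E)-\Delta(P_{D_n})\to0$ uniformly over $E\in B_{k_n}(D_n)$.
Corollary~\ref{cor:smooth} therefore gives the optimality statements of \citet{source} for the mean, variance, and covariance.
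In particular, replacing $B_k$ by $W_k$ does not change the leading constant for these statistics.
For arbitrary statistics on $m$ points, part~(ii) matches $\risk(B_k(D))$ up to $o(1)$ whenever $k/m\to\infty$.
Theorem~\ref{thm:gap} shows that, for large $\eps$, this fails when $k$ is a small multiple of $m$.

\section{Matching the Distribution Oracle}
We now compete with a mechanism that knows the intensity $\lambda$.
Plugging in an estimate $\hat\lambda$ is not enough.
In a nonparametric class, $\Poi(\hat\lambda)$ is typically almost singular to $\Poi(\lambda)$, so optimality for one says nothing about the other.
The next lemma needs only that the candidates be uniformly close on a logarithmic scale.

\begin{lemma}[Zero-regret selection]\label{lem:select}
Let $\Theta$ be a finite family of positive intensities with $\theta(x)\le e^b\theta'(x)$ for all $\theta,\theta'\in\Theta$ and $x\in\cX$.
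Let $c_\theta:\cD\to[0,1]$, $\theta\in\Theta$, be measurable.
There is a $b$-DP mechanism $S$ with outputs in $\Theta$ such that
\[
\E_\theta\,c_{S(D)}(D)\le\E_\theta\,c_\theta(D)\qquad\text{for every }\theta\in\Theta.
\]
\end{lemma}
\begin{proof}
For a probability vector $w$ on $\Theta$, let $S_w$ sample from the posterior:
\[
\Pr[S_w(D)=\theta]=\frac{w_\theta z_\theta(D)}{\sum_{\theta'}w_{\theta'}z_{\theta'}(D)}.
\]
By (P1), inserting $x$ multiplies this probability by $\theta(x)$ divided by a weighted average of the values $\theta'(x)$.
Hence $S_w$ is $b$-DP.

Define the regret vector by $r(w)_\theta=\E_\theta[c_{S_w(D)}(D)-c_\theta(D)]$.
If $\theta\sim w$ and $D\sim\Poi(\theta)$, then $(S_w(D),D)$ and $(\theta,D)$ have the same law.
Thus $\langle w,r(w)\rangle=0$ for every $w$.

By dominated convergence $r$ is continuous, so the convex hull $H$ of its image is compact.
Suppose that $H$ misses $(-\infty,0]^\Theta$.
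Strict separation gives a probability vector $w$ with $\langle w,u\rangle>0$ for all $u\in H$, which is false for $u=r(w)$.
Therefore some convex combination of regret vectors is nonpositive in every coordinate.
The corresponding data-independent mixture of the mechanisms $S_w$ is the required $S$.
\end{proof}

Neither the privacy cost nor the regret depends on $|\Theta|$.
We can therefore use an extremely fine net of intensities.
The preliminary histogram only has to reduce this net to candidates that agree within a factor $e^{o(1)}$.

\begin{theorem}[Optimality for every regular distribution]\label{thm:oracle}
For every statistic $f$ there is $M\in\cA_\eps$ with the following property.
For every positive probability density $p$ that is H\"older continuous with some positive exponent, and for all sufficiently large $n$,
\begin{equation}\label{eq:oracle}
\bar L(M,np)\le\Bigl(1+O\Bigl(\frac1{\log n}\Bigr)\Bigr)\OPT(np)+n^{-\log n}.
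\end{equation}
If moreover $\Var f(D)\ge n^{-O(1)}$ under $\Poi(np)$, then
\[
\lim_{n\to\infty}\frac{\bar L(M,np)}{\OPT(np)}=1.
\]
\end{theorem}
The proof is in Appendix~\ref{app:oracle}.
The mechanism does not depend on $n$, on $p$, or on the H\"older exponent.

\paragraph{Comparison with local minimax optimality.}
Theorem~\ref{thm:oracle} evaluates $M$ and its competitor on the same random dataset.
Under the variance condition, no private mechanism improves on the leading term of $M$ at even one such density, however badly it is allowed to behave elsewhere.

The variance condition is mild.
On an interval, suppose that $f(D)$ is one of the records of every nonempty $D$, up to rescaling.
Then $\Pr[f(D)\in I]\le O(n|I|\max p)+e^{-n}$ for every interval $I$, so the variance is at least of order $n^{-2}$.
Thus the ratio tends to one for the lower median, every sample quantile, and the maximum.

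\section{Conclusion}
We have shown that instance optimality with the exact leading constant extends from three moments to all bounded real statistics.
It holds on every dataset relative to transport neighborhoods, and at every positive H\"older density relative to an oracle that knows the density.
It fails in general for insertion-deletion neighborhoods on continuous domains.
We have not found efficient implementations or closed forms for the constants of nonsmooth statistics, and Theorem~\ref{thm:gap} is proved only for large $\eps$.

\begin{thebibliography}{99}
\small
\bibitem[Asi and Duchi(2020)]{ad} H.~Asi and J.~C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem[Brenner and Nissim(2010)]{bn} H.~Brenner and K.~Nissim. Impossibility of differentially private universally optimal mechanisms. In \emph{FOCS}, 2010.
\bibitem[Bubeck et~al.(2015)]{bdkp} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.
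\bibitem[Bun and Steinke(2019)]{bs} M.~Bun and T.~Steinke. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. In \emph{NeurIPS}, 2019.
\bibitem[Dick et~al.(2023)]{dkss} T.~Dick, A.~Kulesza, Z.~Sun, and A.~T. Suresh. Subset-based instance optimality in private estimation. arXiv:2303.01262, 2023.
\bibitem[Dimitrakakis et~al.(2013)]{dnmr} C.~Dimitrakakis, B.~Nelson, Z.~Zhang, A.~Mitrokotsa, and B.~Rubinstein. Bayesian differential privacy through posterior sampling. arXiv:1306.1066, 2013.
\bibitem[Dong and Yi(2021)]{dy} W.~Dong and K.~Yi. A nearly instance-optimal differentially private mechanism for conjunctive queries. arXiv:2105.05443, 2021.
\bibitem[Durfee(2025)]{durfee} D.~Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.
\bibitem[Dwork et~al.(2006)]{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
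\bibitem[Geng and Viswanath(2012)]{gv} Q.~Geng and P.~Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186, 2012. Journal version in \emph{IEEE Trans. Inf. Theory}, 62(2), 2016.
\bibitem[Ghosh et~al.(2009)]{grs} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. In \emph{STOC}, 2009.
\bibitem[Huang et~al.(2021)]{hly} Z.~Huang, Y.~Liang, and K.~Yi. Instance-optimal mean estimation under differential privacy. In \emph{NeurIPS}, 2021.
\bibitem[Kulesza et~al.(2024)]{ksw} A.~Kulesza, A.~T. Suresh, and Y.~Wang. Mean estimation in the add-remove model of differential privacy. In \emph{ICML}, 2024.
\bibitem[Last and Penrose(2018)]{lp} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.
\bibitem[McMillan et~al.(2022)]{msu} A.~McMillan, A.~Smith, and J.~Ullman. Instance-optimal differentially private estimation. arXiv preprint, 2022.
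\bibitem[Nissim et~al.(2007)]{nrs} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem[Russo and Van~Roy(2014)]{rvr} D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \emph{Math. Oper. Res.}, 39(4), 2014.
\bibitem[Takakura(2026)]{source} S.~Takakura. Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425, 2026.
\bibitem[Takakura et~al.(2025)]{tlh} S.~Takakura, S.~P. Liew, and S.~Hasegawa. Optimal variance and covariance estimation under differential privacy in the add-remove model and beyond. arXiv preprint, 2025.
\bibitem[Wang et~al.(2015)]{wfs} Y.-X. Wang, S.~E. Fienberg, and A.~Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. In \emph{ICML}, 2015.
\end{thebibliography}

\appendix
\section{Proofs of the Lower Bounds}
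\subsection{Oracle Risk of Smooth Statistics}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $A_n\in\cA_\eps$ and a subsequence along which $n^2\bar L(A_n,np)$ converges to a finite number $V$.
It suffices to show $V\ge\Delta(P)^2\ve$.
For $D\sim\Poi(np)$, the variables $Z_n=n(A_n(D)-f(D))$ are tight.
Along a further subsequence they converge in law to some $Z$ with $\E Z^2\le V$.

Fix $x\in\cX$, an open ball $U$ around $x$, and a bounded Lipschitz function $g\ge0$.
Draw $X\sim P(\cdot\mid U)$ independently.
Since $D(U)/(nP(U))\to1$ in $L^1$, (P3) gives
\[
\E g(Z_n)=\E g\bigl(n(A_n(D+X)-f(D+X))\bigr)+o(1).
\]
By privacy, applied conditionally on $(D,X)$, the expectation on the right is within a factor $e^{\pm\eps}$ of $\E g\bigl(n(A_n(D)-f(D+X))\bigr)$.
In probability, $|D|/n\to1$ and $P_D\to P$.
Eq.~\eqref{eq:smooth} then shows that $n(f(D+X)-f(D))-\psi_P(X)\to0$ in probability.
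The last expectation is therefore $\E g(Z_n-\psi_P(X))+o(1)$.
Letting $n\to\infty$ and then shrinking $U$, we obtain
\[
e^{-\eps}\E g(Z-t)\le\E g(Z)\le e^\eps\E g(Z-t),\qquad t=\psi_P(x).
\]
Translating $g$ gives the same inequalities for $-t$.

The range of $\psi_P$ is an interval, because $\cX$ is connected.
It contains $0$ and one of $\pm\Delta(P)$, so the inequalities hold for all $|t|\le\Delta(P)$.
They extend to indicators of closed sets by approximation, and then to Borel sets by regularity.
Thus $Z$ satisfies Eq.~\eqref{eq:noise}, and $V\ge\Delta(P)^2\ve$.
\end{proof}

\subsection{Insertion-Deletion Neighborhoods}\label{app:gap}
We first construct a graph by the deletion method of Erd\H{o}s.
\begin{lemma}\label{lem:graph}
There are an integer $N\ge1000$ and $c\in(0,1/2)$ such that, for all large $n$, the cube $\{0,1\}^n$ has a spanning subgraph with maximum degree at most $N$, average degree at least $0.99N$, and no cycle contained in a Hamming ball of radius $2cn$.
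\end{lemma}
\begin{proof}
Keep each edge independently with probability $0.995N/n$, and put $s=2\lfloor n/(4N^2)\rfloor$.
First delete all edges at vertices of degree greater than $N$.
For a large constant $N$, Chebyshev's inequality shows that a kept edge is deleted with conditional probability at most $0.001$.

Next delete all edges at vertices lying on a cycle of length at most $s$.
The steps of a closed walk of length $2a$ can be paired by coordinate, so there are at most $(2an)^a$ such walks from a given vertex.
The probability that this vertex lies on a short cycle is thus at most $\sum_{a=2}^{s/2}(2aN^2/n)^a$.
Each term is at most $2^{-a}$ and tends to zero, so the sum tends to zero.
The final average degree is at most $N$ and has expectation at least $0.994N-o(1)$.
It is therefore at least $0.99N$ with probability at least $0.4-o(1)$.

A remaining cycle inside a ball contains a path of $s$ edges inside that ball.
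Suppose $2cn\le s/2$.
Then at least $s/4$ steps of the path move towards the center, and each such step has at most $2cn$ choices.
Summing over the center, the first vertex, and the positions of these steps, the expected number of such paths is at most
\[
4^n\,2^s\,n^s(2c)^{s/4}(N/n)^s=4^n\bigl(2N(2c)^{1/4}\bigr)^s.
\]
This tends to zero if $c$ is a small enough constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take the graph in Lemma~\ref{lem:graph}.
It is bipartite, so by K\H{o}nig's theorem it has a proper edge coloring with colors $1,\dots,N$.
Put $\sigma(x)=-1$ for vertices of even weight and $\sigma(x)=1$ for the others.
Split $[0.99,1)$ into equal intervals $I_1,\dots,I_N$ with midpoints $y_1,\dots,y_N$, and set
\[
q=e^{-\eps},\qquad h=2\sqrt{Nq},\qquad r=(N+2)q.
\]
Choose $\eps_0$ so that $6h\le|I_1|$ for $\eps\ge\eps_0$.
In particular $4Nq\le1$.

\textit{The statistic.}
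Choose distinct records $(i,b)$ for $i\le n$ and $b\in\{0,1\}$, and further distinct records $a_1,\dots,a_N$.
Represent a vertex $x$ by the dataset $V_x=\{(i,x_i):i\le n\}$.
For each edge $xx'$ of color $u$, \textit{mark} a middle dataset and two side datasets, with values
\[
f(V_x\cap V_{x'})=y_u,\qquad f(V_x+a_u)=y_u+\sigma(x)h,\qquad f(V_{x'}+a_u)=y_u+\sigma(x')h.
\]
Set $f=0$ on all other datasets.

Marked datasets have size $n\pm1$, so no two of them are adjacent.
The marked neighbors of $V_x$ are its own side datasets and the middle datasets of its edges.
Any other dataset has at most four marked neighbors, as we check by size.
At size $n-2$, one must fill one of two missing coordinates.
At size $n+2$, one must delete one of two records sharing a coordinate, or one of two color records.
At size $n$, the same reasoning leaves at most two possible deletions and two possible insertions.

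\textit{A mechanism for one ball.}
Fix $D$, and call a marked dataset \textit{active} if it lies in $B_{cn}(D)$.
Consider the edges whose middle datasets are active.
Their endpoints are within Hamming distance $cn+1\le2cn$ of each other, so these edges form a forest.
Root each of its trees.
Give an active side dataset $V_x+a_u$ the \textit{target} $y_u+\sigma(x)h/2$.
Give the same target to an active middle dataset of color $u$ whose parent endpoint is $x$.
Each target is at distance $h/2$ from the value of $f$.

The mechanism has outputs in $\{0\}\cup\mathcal Y$, where $\mathcal Y=\{y_u\pm h/2:u\le N\}$.
\begin{itemize}
\item On an active dataset, it puts mass $q$ on $0$, mass $q^2$ on each point of $\mathcal Y$ other than the target, and the rest on the target.
\item On any other dataset, it puts mass $q$ on each point that is the target of an active neighbor, mass $q^2$ on the other points of $\mathcal Y$, and the rest on $0$.
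\end{itemize}
In both cases the remaining mass is at least $1/2$.
Since active datasets are never adjacent, the masses on adjacent datasets differ by a factor of at most $1/q$.
The mechanism is thus $\eps$-DP on all of $\cD$.

Its error on an active dataset is at most $h^2/4+q+2Nq^2\le r$.
Every other dataset in the ball has $f=0$, and its active neighbors have at most $N+1$ distinct targets.
Indeed, at $V_x$ all of them have the form $y_u+\sigma(x)h/2$, except for the target of the edge to the parent of $x$.
The error is therefore at most $(N+1)q+2Nq^2\le r$.
This proves $\risk(B_{cn}(D))\le r$.

\textit{No mechanism serves all balls.}
Suppose that $A\in\cA_\eps$ has error at most $1.1r$ on every marked dataset.
Let $Q_x$ be the law of $A(V_x)$.
Take an edge $xx'$ of color $u$ with $\sigma(x)=-1$, and split $I_u$ at $y_u$ into a left half $I^-$ and a right half $I^+$.
Since $1.1r/h^2\le0.28$, Markov's inequality gives
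\[
\Pr[A(V_x+a_u)\in I^-]\ge0.72,\qquad \Pr[A(V_{x'}+a_u)\in I^+]\ge0.72,
\]
and $\Pr[A(V_x\cap V_{x'})\in I_u]\ge1-0.28/9\ge0.96$.
By privacy,
\[
Q_x(I^-)\ge0.72q,\qquad Q_{x'}(I^+)\ge0.72q,\qquad Q_x(I^+)+Q_{x'}(I^-)\ge0.96q.
\]
Hence $Q_x(I_u)+Q_{x'}(I_u)\ge2.4q$.
There are at least $0.99N2^{n-1}$ edges, and the edges at a vertex have distinct colors.
As $f(V_x)=0$, we conclude that
\[
2^{-n}\sum_xL(A,V_x)\ge0.99^2\,2^{-n}\sum_x\sum_uQ_x(I_u)\ge1.2\cdot0.99^3Nq>1.1r.\qedhere
\]
\end{proof}

\section{Proofs for Individual Datasets}
\subsection{Budget Recovery}\label{app:recover}
\begin{proof}[Proof of Lemma~\ref{lem:recover}]
In this proof, implicit constants depend only on $\eps$.
Put $\tau=e^{-\ell}$ and
\[
u_D(y)=\frac{\Pr[|A(D)-y|\le\tau]}{2\tau}.
\]
This is the density of $A(D)$ plus uniform noise on $[-\tau,\tau]$.
It has mean $m_D\in[0,1]$ and variance $\sigma_D^2\in[\tau^2/3,1]$.
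For adjacent $D$ and $E$ we have $u_E\le e^\eps u_D$ pointwise, and so
\[
\sigma_E^2+(m_E-m_D)^2=\int(y-m_D)^2u_E(y)\,dy\le e^\eps\sigma_D^2.
\]
Together with the symmetric bound, this gives
\begin{equation}\label{eq:moments}
|\log(\sigma_D^2/\sigma_E^2)|\le\eps,\qquad|m_D-m_E|\le e^{\eps/2}\sigma_D.
\end{equation}

\textit{A more private density.}
Let $\kappa=3e^{\eps/2}\ell/\eps>4$ and $\gamma=\eps/(2\ell)$.
Define
\[
a_D=\kappa\sigma_D^{1-1/\ell},\qquad
\pi_D(y)=\frac{a_D^2}{2\bigl((y-m_D)^2+a_D^2\bigr)^{3/2}}.
\]
Then $\pi_D$ is a probability density, and $\tau\le\kappa\sigma_D\le a_D\le5\kappa\sigma_D$.
The derivative of $\log\pi$ in $m$ has absolute value at most $3/(2a)$.
Its derivative in $\log a^2$ lies in $[-1/2,1]$.
Changing first the center and then the scale, Eq.~\eqref{eq:moments} yields
\begin{equation}\label{eq:pi}
\Bigl|\log\frac{\pi_D(y)}{\pi_E(y)}\Bigr|\le\frac{3e^{\eps/2}}{2\kappa}+\Bigl(1-\frac1\ell\Bigr)\eps=\eps-\gamma.
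\end{equation}
On the support of $u_D$ we have $|y-m_D|\le2$ and $u_D\le1/(2\tau)$.
Hence $u_D\le e^H\pi_D$, where $H=3\ell+\frac32\log(4+25\kappa^2)=O(\ell)$.

\textit{The new mechanism.}
Set $s=\beta/\gamma$ and $\eta=2sH/\gamma=O(\beta\ell^3)$.
If $K$ is large, both are at most $1/2$.
Let $A'(D)$ be the projection onto $[0,1]$ of a sample from
\[
\Phi_D=(1-\eta)u_D^{1-s}\pi_D^s+w_D\pi_D,\qquad w_D=1-(1-\eta)\int u_D^{1-s}\pi_D^s.
\]
The integral is at most $1$ by H\"older's inequality, and at least $e^{-sH}\ge1-sH$.
Thus $\eta\le w_D\le\eta+sH$, and $\Phi_D$ is a probability density.

\textit{Privacy.}
Between adjacent datasets, the first term of $\Phi_D$ changes by a factor of at most $\exp((1-s)\eps+s(\eps-\gamma))=e^{\eps-\beta}$.
Also $|\log(w_D/w_E)|\le sH/\eta=\gamma/2$.
By Eq.~\eqref{eq:pi}, the second term changes by a factor of at most $e^{\eps-\gamma/2}\le e^{\eps-\beta}$.
So $A'$ is $(\eps-\beta)$-DP.

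\textit{Error.}
The mean squared error under $u_D$ is
\[
r_D=(m_D-f(D))^2+\sigma_D^2=L(A,D)+\tau^2/3.
\]
We have $\int\min\{1,(y-m_D)^2\}\pi_D(y)\,dy\le(\ell+2)a_D^2$.
This is trivial if $a_D\ge1$.
Otherwise, split the integral at $|y-m_D|=a_D$ and $|y-m_D|=1$, and use $\pi_D(y)\le a_D^2/(2|y-m_D|^3)$ and $a_D\ge e^{-\ell}$.
After projection, the error under $\pi_D$ is therefore at most
\[
2(m_D-f(D))^2+2(\ell+2)a_D^2=O(\ell^3)\,r_D.
\]
By the weighted AM--GM inequality, $\Phi_D\le u_D+(s+w_D)\pi_D$, and $s+w_D=O(\beta\ell^3)$.
Thus $L(A',D)\le(1+K\beta\ell^6)r_D$ for large $K$.
The claim follows because $K\beta\ell^6\le1$.
\end{proof}

\subsection{Error Analysis}\label{app:dataset}
\begin{proof}[Proof of Theorem~\ref{thm:dataset}]
(i) For $t=(j,y)$, choose $A_t\in\cA_\eps$ with error at most $\risk(G_t)+e^{-j^2}$ on $G_t$.
Any choice will do if $G_t$ is empty.
Obtain $M_t$ from Lemma~\ref{lem:recover} with $\ell=j^2$ and $\beta=8\cdot2^{-j/4}$, which is allowed when $j_0$ is large.
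The resulting mechanism $M$ is $\eps$-DP by Proposition~\ref{prop:privacy}.

Let $|D|=n$ and $i=\lfloor\log_2n\rfloor$.
By Lemma~\ref{lem:local}, with probability $1-O(e^{-i^2})$ we have $|J-i|\le1$ and $D\in G_T$.
On this event, take any $E\in G_T$.
Moving each record to a fixed point of its cell gives
\[
\|E-D\|\le2h_J(|E|+|D|)+\sum_{C\in\cC_J}|E(C)-D(C)|=O\bigl(n^{1-1/(2d)}+n^{5/6}\bigr).
\]
So $G_T\subseteq W_k(D)$ for large $n$, and
\[
L(M_T,D)\le\bigl(1+8K2^{-J/4}J^{12}\bigr)\risk(W_k(D))+3e^{-J^2}.
\]
Outside this event the error is at most $1$.
Finally, $2^{-i/4}i^{12}=O(n^{-1/5})$ and $e^{-(i-1)^2}=o(n^{-\log n})$.

(ii) View datasets as vectors of $m$ counts.
Release $Y=D+\zeta$ with independent $\Geo(\beta)$ noises, where $\beta=8m\ell/k$.
By Markov's inequality,
\[
\Pr[\|\zeta\|_1>k/2]\le2^me^{-\beta k/4}\le e^{-\ell}.
\]
Given $Y=y$, take a mechanism within $e^{-\ell}$ of minimax on $G_y=\{E:\|E-y\|_1\le k/2\}$.
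Apply Lemma~\ref{lem:recover} to it with parameters $\ell$ and $\beta$, and run the result.
By composition, the whole procedure is $\eps$-DP.
If $\|\zeta\|_1\le k/2$, then $D\in G_Y\subseteq B_k(D)$.
The error is thus at most $(1+K\beta\ell^6)(\risk(B_k(D))+e^{-\ell})+e^{-2\ell}+e^{-\ell}$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let $|D|=n$ and $k=n^{1-1/(7d)}$.
For $E_0,E_1\in W_k(D)$, convexity gives $\|E_t-D\|\le k$.
Hence $|E_t|\ge n-k$ and $\|P_{E_t}-P_D\|\le2k/n$.
By Eq.~\eqref{eq:smooth} and the uniform continuity of $\Delta$,
\[
|f(E_1)-f(E_0)|\le\Gamma\dist(E_0,E_1),\qquad\Gamma=\frac{\Delta(P_D)+o(1)}n,
\]
uniformly in $D$.
McShane's extension $\tilde f(E)=\min_{E'\in W_k(D)}\{f(E')+\Gamma\dist(E,E')\}$ agrees with $f$ on $W_k(D)$ and has sensitivity at most $\Gamma$.
It is lower semicontinuous, and so Borel, since $W_k(D)$ is compact, $f$ is continuous on it, and $\dist$ is lower semicontinuous.
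Adding staircase noise to $\tilde f$ shows that $\risk(W_k(D))\le\Gamma^2\ve$.
Theorem~\ref{thm:dataset}(i) now gives the first claim.

Under $\Poi(np)$, we have $P_D\to P$ and $|D|/n\to1$ in probability, and $\Pr[|D|<n/2]=e^{-\Omega(n)}$.
Averaging the first claim gives $\limsup_nn^2\bar L(M,np)\le\Delta(P)^2\ve$.
Theorem~\ref{thm:lower} supplies the matching lower bound.
\end{proof}

\section{Proof of Oracle Optimality}\label{app:oracle}
We prove Theorem~\ref{thm:oracle} by specifying the mechanisms $M_t$ in Algorithm~\ref{alg}.

\subsection{Construction and Privacy Analysis}
For $i\ge j_0-1$, let $\Lambda_i$ be the set of functions $\lambda$ on $\cX$ such that
\[
2^i/i\le\lambda\le i2^i,\qquad|\log\lambda(x)-\log\lambda(x')|\le i\,\rho(x,x')^{1/\sqrt i}.
\]
By the Arzel\`a--Ascoli theorem, $\Lambda_i$ contains a finite $e^{-i^2}$-net $\Theta_i$ in the supremum norm.
We label its elements by $i$, so that the sets $\Theta_i$ are disjoint.

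For each $\theta\in\Theta_i$, take a mechanism within $e^{-i^2}$ of $\OPT(\theta)$.
Apply Lemma~\ref{lem:recover} to it with $\ell=i^2$ and $\beta=i^{-13}$, which is allowed when $j_0-1\ge K$.
This gives an $(\eps-i^{-13})$-DP mechanism $A_\theta$ with
\begin{equation}\label{eq:candidate}
\bar L(A_\theta,\theta)\le(1+K/i)\OPT(\theta)+3e^{-i^2}.
\end{equation}

Write $\theta(C)=\int_C\theta\,d\nu$.
For $t=(j,y)$, define the candidates consistent with $t$ by
\[
\Theta(t)=\bigl\{\theta\in\Theta_{j-1}\cup\Theta_j\cup\Theta_{j+1}:\ |y_C-\theta(C)|\le2^{-j/8}\theta(C)\text{ for all }C\in\cC_j\bigr\}.
\]
If $\theta\in\Theta(t)$ and $x\in C\in\cC_j$, then
\[
\Bigl|\log\theta(x)-\log\frac{y_C}{\nu(C)}\Bigr|\le(j+1)(2h_j)^{1/\sqrt{j+1}}+2^{1-j/8}=:\frac{b_j}2.
\]
Here the first term bounds the oscillation of $\log\theta$ on $C$, and the second bounds $|\log(y_C/\theta(C))|$.
Thus $\Theta(t)$ satisfies the hypothesis of Lemma~\ref{lem:select} with $b=b_j$.
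Let $S_t$ be the selector given by that lemma for the costs
\[
c_\theta(D)=g_t(D)L(A_\theta,D).
\]
The factor $g_t(D)$ accounts for the fact that the same data produced $t$.

The mechanism $M_t$ draws $\theta=S_t(D)$ and returns $A_\theta(D)$.
If $\Theta(t)$ is empty, it returns $0$.
By composition, $M_t$ is $(b_j+\eps-(j+1)^{-13})$-DP.
Since $b_j=e^{-\Omega(\sqrt j)}$, we have $b_j+8\cdot2^{-j/4}\le(j+1)^{-13}$ for all $j\ge j_0$ when $j_0$ is large.
Proposition~\ref{prop:privacy} shows that the resulting mechanism $M$ is $\eps$-DP.

\subsection{Error Analysis}
Fix $p$ and let $i=\lfloor\log_2n\rfloor$.
Since $\cX$ is compact, $\log p$ is bounded and H\"older continuous.
Hence $np\in\Lambda_i$ for all large $n$.
Choose $\theta\in\Theta_i$ within $e^{-i^2}$ of $np$, and let $D\sim\Poi(\theta)$.

We first show that $\theta$ is almost always a candidate.
By a Chernoff bound, $\frac34 2^i\le|D|\le3\cdot2^i$ with probability $1-e^{-\Omega(n)}$.
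For $|j-i|\le1$ and $C\in\cC_j$, we have $\theta(C)=\Omega(2^{j/2}/j)$.
For large $n$, it follows that $2^{j/3}\le\frac12 2^{-j/8}\theta(C)$ and
\[
\Pr\bigl[|D(C)-\theta(C)|>\tfrac12 2^{-j/8}\theta(C)\bigr]\le2\exp\bigl(-\Omega(2^{j/4}/j)\bigr).
\]
Take a union bound over the cells of these three levels and apply Lemma~\ref{lem:local}.
We obtain $J>0$ and $\theta\in\Theta(T)$ with probability $1-O(e^{-i^2})$.

Errors are at most $1$ and $\sum_tg_t\le1$, so Lemma~\ref{lem:select} gives
\begin{align*}
\bar L(M,\theta)
&\le\sum_{t:\,\theta\in\Theta(t)}\E_\theta\bigl[g_t(D)L(A_{S_t(D)},D)\bigr]+O(e^{-i^2})\\
&\le\sum_{t:\,\theta\in\Theta(t)}\E_\theta\bigl[g_t(D)L(A_\theta,D)\bigr]+O(e^{-i^2})
\le\bar L(A_\theta,\theta)+O(e^{-i^2}).
\end{align*}
By (P2), replacing $\theta$ by $np$ changes each of $\bar L(M,\cdot)$ and $\OPT(\cdot)$ by at most $e^{-i^2}$.
With Eq.~\eqref{eq:candidate}, this yields
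\[
\bar L(M,np)\le(1+K/i)\OPT(np)+O(e^{-i^2}),
\]
which implies Eq.~\eqref{eq:oracle}.

\subsection{The Ratio}
Let $A\in\cA_\eps$, and let $D\sim\Poi(np)$ and $X\sim P$ be independent.
Comparing both $f(D+X)$ and $f(D)$ with $A(D+X)$ and using privacy, we have
\[
(f(D+X)-f(D))^2\le2L(A,D+X)+2e^\eps L(A,D).
\]
By (P3) with $U=\cX$,
\[
\E L(A,D+X)=\E\Bigl[\frac{|D|}nL(A,D)\Bigr]\le2\bar L(A,np)+e^{-\Omega(n)}.
\]
Applying (P4) and taking the infimum over $A$ gives
\[
\OPT(np)\ge\frac{\Var f(D)}{(4+2e^\eps)n}-e^{-\Omega(n)}.
\]
If $\Var f(D)\ge n^{-O(1)}$, the additive term in Eq.~\eqref{eq:oracle} is therefore $o(\OPT(np))$.
Since $\bar L(M,np)\ge\OPT(np)$ by definition, the ratio tends to one.
This completes the proof of Theorem~\ref{thm:oracle}.\qed

\end{document}
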